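\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}

\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\gt}{\tilde g_{n,\kappa}}

\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{corollary}[definition]{Corollary}

\begin{document}

\title{The Optimal Breakdown Point and Maximum Bias in Non-parametric Regression for a Given Smoothing Bias}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This article determines, asymptotically, how robust an estimator of a regression function at a point can be if its smoothing bias is no worse than that of a kernel smoother. The errors are continuous and symmetric, and the design density $f_X$ on $\R^p$ is positive and Lipschitz at the point $x_0$. Suppose that, uniformly over the model and up to a negligible stochastic term, the error of the estimator is at most $\beta h^k$ times the supremum norm of the $k$-th derivative of the regression function. Then its replacement breakdown point is asymptotically at most $\frac{\kappa}{2}v_p(\beta/c_k)^{p/k}f_X(x_0)h^p$. Here $v_p$ is the volume of the unit ball, $c_k$ is the height of the perfect B-spline, and $\kappa$ is $1$ for heteroscedastic and $2$ for homoscedastic errors. For errors from a unimodal scale family, we also find the smallest possible maximum bias at every contamination level below breakdown. In each model, one clipped kernel estimator attains all these bounds at once. For such errors it equals the unclipped estimator with probability tending to one.
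\end{abstract}

\section{Introduction}

Let $(X_1,Y_1),\ldots,(X_n,Y_n)$ be independent copies of $(X,Y)\in\R^p\times\R$, with
\begin{equation}\label{model}
Y_i=g(X_i)+e_i,\qquad i=1,\ldots,n,
\end{equation}
where the errors are conditionally symmetric about zero. We wish to estimate $g(x_0)$ at a fixed point $x_0$. The Nadaraya--Watson estimator can be ruined by one bad response. For $p=1$, \citet{DJR} proposed to discard the observations with the $[n\alpha]$ smallest and the $[n\alpha]$ largest covariates before smoothing. They report that this gives asymptotic breakdown point $\alpha$ together with an efficiency close to one.

The breakdown statement, their Theorem 4.1, is not correct for the replacement breakdown point that they define. Its proof considers only replacements that make both the covariate and the response large. If we take a retained observation with positive kernel weight, keep its covariate, and send its response to infinity, the estimate diverges. The breakdown point is therefore $1/n$ whenever the estimator is defined. Their question remains: how robust can an estimator be if it is as accurate as the Nadaraya--Watson estimator?

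In parametric models, such questions have exact answers. The median minimizes the maximum bias among equivariant location estimators at a symmetric unimodal law \citep{Huber}, and \citet{MYZ} treat linear regression. \citet{DL} and \citet{HS} bound the maximum bias through distances between model distributions. Sharp bounds on the breakdown point of \citet{DH} usually come from a group of transformations \citep{DG}. For smoothers, \citet{GS} computed the breakdown point of one family, the least absolute value local polynomial estimators. More recently, \citet{ZW}, \citet{MAM} and \citet{LN} have studied minimax rates under adversarial contamination over a fixed class of functions. The order $h^p$ of the bound below, for bandwidth $h$, can be guessed from the bump constructions in the first two of these papers. However, results on rates do not locate the breakdown point or give the maximum bias curve. As far as we know, neither has been optimized over all estimators with a given smoothing bias.

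We obtain three results. They hold in every dimension and for every integer order of smoothness $k$, provided that the design density is positive and Lipschitz at $x_0$. Accuracy is measured by a \emph{bias constant} (Definition \ref{bc}), which requires the usual bias bound of a kernel smoother to hold however large the $k$-th derivative of $g$ is. First, we find the largest breakdown point compatible with a given bias constant, including its exact asymptotic constant. For example, matching the Epanechnikov smoother on the line allows $31.6\%$ of the observations in the kernel window to be replaced if the errors may be heteroscedastic, and $63.2\%$ if they are homoscedastic. Secondly, for errors from a unimodal scale family, we find the optimal maximum bias curve, as the value of a variational problem. Thirdly, we construct an estimator that attains both optima and, for such errors, has asymptotic efficiency one.

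The main difficulty is attainment, because the usual robust smoothers fall short. For $k=2$, every estimator that is monotone in the responses, including the local trimmed mean, misses the optimal breakdown point by a factor of at least $2^{p/2}$. Moreover, in high dimensions the optimal estimator survives the loss of the whole kernel window. We use sign tests on a wider window to find the smooth functions that could have produced the data, and let the kernel estimate move only as far as these functions justify.

Section \ref{est} defines the estimator, and Section \ref{asy} describes its behaviour on clean data. Sections \ref{bp} and \ref{mb} treat the breakdown point and the maximum bias. Section \ref{ex} evaluates the bounds in examples, and Section \ref{con} has some closing remarks. The longer proofs are in the Appendix.

\section{Proposed Estimator}\label{est}

Fix integers $p,k\ge1$. Let $\cG$ be the class of functions in $C^{k-1}(\R^p)$ whose partial derivatives of order $k-1$ are Lipschitz, and put
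\[
|\varphi|_k=\sup_{|\theta|=1}\|\partial_\theta^k\varphi\|_\infty ,
\]
where $\partial_\theta$ is the derivative in the direction $\theta$. By polarization, all partial derivatives of order $k$ are bounded by a constant multiple of $|\varphi|_k$. The design density $f_X$ is fixed throughout. We consider two models.

\begin{itemize}
\item The \emph{heteroscedastic model} $\cP_1$ consists of the laws $P$ of the form \eqref{model} for which $g\in\cG$, the law of $e$ given $X=x$ is continuous and symmetric about zero for every $x$, and $s(P)^2:=\sup_xE(Y^2\mid X=x)<\infty$.
\item The \emph{homoscedastic model} $\cP_2$ consists of those $P\in\cP_1$ for which the law of $e$ given $X=x$ does not depend on $x$.
\end{itemize}

Neither model has a common bound on $|g|_k$ or $s(P)$. The index $\kappa\in\{1,2\}$ of the model will also appear as a numerical factor.

The construction starts from a bandwidth $h=h_n$, a constant $\beta>0$ and a reference estimator $\hat g_n$ of $g(x_0)$. The main example has $k=2$ and
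\begin{equation}\label{nw}
\hat g_n=\frac{\sum_iK((X_i-x_0)/h)Y_i}{\sum_iK((X_i-x_0)/h)},\qquad \beta=\frac12\int|u|^2K(u)\,du,
\end{equation}
where $K$ is a bounded, compactly supported density with $K(-u)=K(u)$. We set $\hat g_n=0$ when it is undefined. Let
\[
\rho=h+(nh^p)^{-1/2},\quad R=\max\{2,\lceil\log(1/\rho)\rceil\},\quad q=nh^p\sqrt\rho,\quad \alpha_n=\frac12-\frac1{2R}.
\]

We first trim the responses in the wide window $W=x_0+h[-R,R)^p$. Let $n_W$ be the number of covariates in $W$. Remove the $[n_W\alpha_n]$ smallest and the $[n_W\alpha_n]$ largest of the corresponding responses, and let $Z^-\le Z^+$ be the extremes of those that remain. If $n_W=0$, put $Z^\pm=0$.

Next, divide $W$ into $(2R^2)^p$ half-open cubes $Q$ of side $h/R$. Write $S_Q(\varphi)=\sum_{i:X_i\in Q}\sgn(Y_i-\varphi(X_i))$, and define
\begin{align*}
\cC_1&=\{\varphi\in\cG:\ |S_Q(\varphi)|\le q\text{ for all }Q\},\\
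\cC_2&=\{\varphi\in\cC_1:\ |S_Q(\varphi+y)-S_{Q'}(\varphi+y)|\le q\text{ for all }Q,Q'\text{ and }y\in\R\}.
\end{align*}
Thus $\cC_1$ asks for residuals with median near zero in each cube, and $\cC_2$ also asks for nearly the same residual distribution in all cubes. Confidence regions based on residual signs are due to \citet{Davies} and \citet{DJ}. \citet{DKM} optimize derivative norms and function values over regions of this type. Here we discount each candidate $\varphi$ by the smoothing bias that would be allowed if it were the truth:
\begin{align*}
A^+&=\max\Big\{Z^+,\ \sup_{\varphi\in\cC_\kappa}\big(\varphi(x_0)-\beta h^k|\varphi|_k\big)\Big\},\\
A^-&=\min\Big\{Z^-,\ \inf_{\varphi\in\cC_\kappa}\big(\varphi(x_0)+\beta h^k|\varphi|_k\big)\Big\}.
\end{align*}
We take $\sup\emptyset=-\infty$ and $\inf\emptyset=\infty$, and allow $A^\pm$ to be infinite. The proposed estimator is
\begin{equation}\label{def}
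\gt=\argmin_{\theta\in\R:\ A^-\le\theta\le A^+}|\theta-\hat g_n| .
\end{equation}
In the case \eqref{nw}, it minimizes the kernel weighted sum of squares over $[A^-,A^+]$. It does not use $f_X$, the error law, $|g|_k$ or the number of outliers.

The bounds $A^\pm$ are extrema of Borel functions over the Polish space $C(\R^p)$, so $\gt$ is universally measurable. We say that a statement holds \emph{with high probability} if it holds on measurable events whose probability tends to one.

\section{Asymptotic Distribution of $\gt$}\label{asy}

The first two of the following conditions are used throughout. The third concerns a fixed law $P$ and is used only where stated.

\medskip
\noindent{\bf Assumptions:}
\begin{itemize}
\item[(A1)] $f_X(x_0)>0$, and $f_X(x)-f_X(x_0)=O(|x-x_0|)$ as $x\to x_0$.
\item[(A2)] $h\to0$ and $nh^p\to\infty$.
\item[(A3)] $e=\sigma(X)\varepsilon$, where $\sigma$ is positive and continuous, and $\varepsilon$ is independent of $X$ with a bounded symmetric density that is non-increasing on $[0,\infty)$.
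\end{itemize}
We write $N=nh^pf_X(x_0)$ for the local sample size.

\begin{theorem}\label{T1}
Assume (A1) and (A2), and let $\kappa\in\{1,2\}$.
\begin{itemize}
\item[(i)] With probability tending to one uniformly over $P\in\cP_\kappa$,
\[
|\gt-g(x_0)|\le\max\big\{|\hat g_n-g(x_0)|,\ \beta h^k|g|_k\big\}.
\]
\item[(ii)] If $P\in\cP_\kappa$ satisfies (A3) and $\hat g_n-g(x_0)=O_P(\rho)$, then $P(\gt=\hat g_n)\to1$.
\end{itemize}
\end{theorem}

The rate condition in (ii) holds for the Nadaraya--Watson and local polynomial estimators (Fact A in the Appendix). Under (ii), any limit law of $\hat g_n$, with any centering and scaling, is also the limit law of $\gt$.

\subsection{Asymptotic Efficiency of $\gt$}

\citet{DJR} measure efficiency by a ratio of asymptotic variances at a fixed law. In this sense, Theorem \ref{T1}(ii) says that $\gt$ has efficiency one. That notion alone does not limit the breakdown point. Indeed, let us clip \eqref{nw} to the median of all responses plus or minus $n$ times their median absolute deviation. At a fixed law this changes nothing with high probability, and the breakdown point tends to $1/2$. But the resulting estimator flattens sufficiently high peaks that \eqref{nw} estimates well. The following requirement rules this out.

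\begin{definition}\label{bc}
A sequence of estimators $T_n$ has \emph{bias constant} $\beta$ on $\cP_\kappa$ if, for every $\eta>0$,
\begin{equation}\label{acc}
\sup_{P\in\cP_\kappa}P\Big\{|T_n-g(x_0)|>(\beta+\eta)h^k|g|_k+\eta\,s(P)\Big\}\longrightarrow0 .
\end{equation}
\end{definition}

The definition asks for no equivariance, no locality and no rate for the stochastic error. By Fact A, the estimator \eqref{nw} has the bias constant displayed there. This is the size of its bias when $g$ is a multiple of $|x-x_0|^2$ on the kernel window. Fact A also provides, for every $k$ and $\beta$, a local polynomial estimator with bias constant $\beta$. By Theorem \ref{T1}(i), if $\hat g_n$ has bias constant $\beta$ on $\cP_\kappa$, then so does $\gt$.

\section{Breakdown Point}\label{bp}

For a sample $\cX$, the maximum bias and the breakdown point of an estimator $T$ are
\[
b(m,T,\cX)=\sup_{\cX'}|T(\cX')-T(\cX)|,\qquad \epsilon_n^\star(T,\cX)=\inf\Big\{\frac mn:\ b(m,T,\cX)=\infty\Big\},
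\]
where $\cX'$ is obtained by replacing at most $m$ pairs of $\cX$ by arbitrary pairs. Let $v_p$ be the volume of the unit ball of $\R^p$, and put
\begin{equation}\label{tstar}
c_k=\frac1{k!}\Big\{1+2\sum_{1\le j\le k/2}(-1)^j\cos^k\frac{j\pi}{k+1}\Big\},\qquad
t^\star=\frac{v_p}2\Big(\frac\beta{c_k}\Big)^{p/k}.
\end{equation}
For instance, $c_1=1$, $c_2=1/4$ and $c_3=(2-\sqrt2)/12$.

\begin{theorem}\label{T2}
Assume (A1) and (A2). Let $\kappa\in\{1,2\}$, and let $\cX$ be a sample from any fixed $P\in\cP_\kappa$.
\begin{itemize}
\item[(i)] If $T_n$ has bias constant $\beta$ on $\cP_\kappa$ and $t>\kappa t^\star$, then $n\epsilon_n^\star(T_n,\cX)\le tN$ with high probability.
\item[(ii)] If $0<t<\kappa t^\star$, then $n\epsilon_n^\star(\gt,\cX)>tN$ with high probability.
\end{itemize}
Hence, if $\hat g_n$ has bias constant $\beta$ on $\cP_\kappa$, then $\epsilon_n^\star(\gt,\cX)/(f_X(x_0)h^p)\to\kappa t^\star$ in probability, and this value is optimal.
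\end{theorem}

The impossibility results follow the usual principle of turning a sample from one model distribution into a sample from another \citep{DL,HS}. For a compactly supported $d\in\cG$, write $d_h(x)=d((x-x_0)/h)$. Let $\xi$ be independent of $(X,Y)$, with $\xi=1$ if $\kappa=2$ and $\xi$ uniform on $\{0,2\}$ if $\kappa=1$. Let $P_d$ be the law of $(X,Y+\xi d_h(X))$. Its regression function is $g+d_h$ and its error is $e+(\xi-1)d_h(X)$. Therefore
\begin{equation}\label{alt}
P_d\in\cP_\kappa,\qquad h^k|g+d_h|_k\le|d|_k+h^k|g|_k,\qquad s(P_d)\le s(P)+2\|d\|_\infty .
\end{equation}
This explains the factor $\kappa$. In the heteroscedastic model, a bump can be imitated by moving half of the responses twice as far.

\begin{proof}[Proof of Theorem \ref{T2}]
(i) Choose $r>(\beta/c_k)^{1/k}$ with $\kappa v_pr^p/2<t$. Lemma \ref{L2} gives $d\in\cG$ that vanishes for $|u|\ge r$ and has $d(0)=c_k$ and $|d|_k\le r^{-k}$. Then $a:=d(0)-\beta|d|_k>0$. Fix $\eta>0$ with $\eta(|d|_k+2\|d\|_\infty)\le a/2$.

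Take independent copies $\xi_i$ of $\xi$. For $H=1,2,\ldots$, let $\cX^H$ consist of the pairs $(X_i,Y_i+H\xi_id_h(X_i))$, so that $\cX^H$ is a sample from $P_{Hd}$. By \eqref{acc} and \eqref{alt}, there are a constant $C$ and a sequence $\pi_n\to0$, neither depending on $H$, such that
\[
\Pr\{T_n(\cX^H)\ge Ha/2-C\}\ge1-\pi_n .
\]
For each $n$, infinitely many of these events occur with probability at least $1-\pi_n$, and then $\sup_HT_n(\cX^H)=\infty$.

All the samples $\cX^H$ agree with $\cX$ outside the set of indices with $\xi_i\ne0$ and $|X_i-x_0|<rh$. The size of this set is binomial with mean $(\kappa v_pr^p/2+o(1))N$, so it is at most $tN$ with high probability. Integrating out the $\xi_i$ proves (i).

(ii) Let $m_n=[tN]$. By Lemmas \ref{L3} and \ref{L4}, with high probability the supremum in $A^+$ is bounded above and the infimum in $A^-$ is bounded below, uniformly over all replacements of $m_n$ pairs. Also $n_W/N\to\infty$ in probability and $\alpha_n\ge1/4$. Hence, with high probability, at least $m_n$ responses are trimmed on each side in every corrupted sample, and $Z^\pm$ stay within the range of the original responses. Since $\gt\in[A^-,A^+]$, it remains bounded.
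\end{proof}

The attack in (i) changes only responses, whereas (ii) allows the covariates to be changed too. For $\kappa=2$, the attack does not change the error law. The bound (i) therefore holds even if \eqref{acc} is required only for one known error law, such as the standard normal.

Trimming the responses instead of the covariates is the obvious repair of the estimator of \citet{DJR}. The resulting kernel weighted trimmed mean is non-decreasing in each response, and so is the local median. No such estimator is optimal.

\begin{corollary}\label{mono}
In Theorem \ref{T2}(i), suppose that $k=2$ and that $T_n$ is non-decreasing in each response. Then the conclusion holds for every $t>2^{-p/2}\kappa t^\star$.
\end{corollary}

\begin{proof}
Choose $r>\sqrt{2\beta}$ with $\kappa v_pr^p/2<t$. Let $\psi$ be the even $C^1$ function with $\psi(0)=r^2/2$ whose second derivative is $-1$, $1$, $-1$ and $0$ on the four parts into which the points $r$, $(2+1/\sqrt2)r$ and $(2+\sqrt2)r$ divide $(0,\infty)$. Then $\psi$ has compact support and $\psi\le0$ on $[r,\infty)$. By Fact B, $d(u)=\psi(|u|)$ satisfies $d(0)-\beta|d|_2\ge r^2/2-\beta>0$. As before, $\sup_HT_n(\cX^H)=\infty$ with high probability. By monotonicity this remains true when $d$ is replaced by its positive part, which vanishes for $|u|\ge r$. The changed responses are counted as before.
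\end{proof}

\section{Maximum Bias}\label{mb}

We now ask how far the estimate can be moved before it breaks down. Under (A3), put $e_0=\sigma(x_0)\varepsilon$ and $\tau(z)=P(0<e_0\le|z|)$, and define
\begin{equation}\label{B}
B(t)=\sup\Big\{d(0)-\beta|d|_k:\ d\in\cG,\ \int_{\R^p}\tau(d(u))\,du\le t\Big\}.
\end{equation}
For $\kappa=1$, the integral is the number of replacements, in units of $N$, needed to imitate the bump $d$. The objective is the part of its height that an estimator with bias constant $\beta$ has to report. Lemma \ref{L5} shows that $0<B(t)<\infty$ for $0<t<t^\star$.

\begin{theorem}\label{T3}
Assume (A1) and (A2). Let $\kappa\in\{1,2\}$, let $\cX$ be a sample from a fixed $P\in\cP_\kappa$ satisfying (A3), and let $m_n/N\to t\in(0,\kappa t^\star)$.
\begin{itemize}
\item[(i)] If $T_n$ has bias constant $\beta$ on $\cP_\kappa$, then for every $\eta>0$, with high probability,
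\[
b(m_n,T_n,\cX)\ge\kappa B(t/\kappa)-\eta .
\]
\item[(ii)] If $\hat g_n$ has bias constant $\beta$ on $\cP_\kappa$, then $b(m_n,\gt,\cX)\to\kappa B(t/\kappa)$ in probability.
\end{itemize}
\end{theorem}

The estimator depends neither on $t$ nor on the error law. Like the median in the location problem, it therefore has the least maximum bias simultaneously at all contamination levels below breakdown and at all the laws considered. By Theorem \ref{T1}(ii), with a kernel reference estimator it achieves this without any increase in asymptotic variance.

\section{Examples}\label{ex}

\noindent{\bf Example 1:} Let $k=2$, and let $K(u)\propto(1-|u|^2)_+$ in \eqref{nw}. Then $\beta=p/(2p+8)$. For $p=1$, the optimal breakdown point is asymptotically $\kappa\sqrt{2/5}\,f_X(x_0)h$. In general, the kernel window contains about $v_pN$ observations, and the optimal number of replacements is asymptotically the multiple
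\[
\frac{\kappa t^\star}{v_p}=\frac\kappa2\Big(\frac{2p}{p+4}\Big)^{p/2}
\]
of this number. Table \ref{tab} gives some values.

\begin{table}[ht]
\centering
\caption{Optimal number of replacements relative to the number of observations in the Epanechnikov window.}\label{tab}
\medskip
\begin{tabular}{lccccccc}
\hline
$p$&1&2&3&4&5&7&10\\
\hline
Heteroscedastic&0.316&0.333&0.397&0.500&0.651&1.163&2.975\\
Homoscedastic&0.632&0.667&0.794&1.000&1.301&2.326&5.950\\
\hline
\end{tabular}
\end{table}

A shift equivariant estimator that uses only the kernel window cannot exceed the ratio $1/2$, by the classical bound for location estimators \citep{DH}. In the homoscedastic model the optimum is larger than this in every dimension. It exceeds one for $p\ge5$ and grows exponentially with $p$. In these dimensions, under (A3), $\tilde g_{n,2}$ equals the Nadaraya--Watson estimator with high probability, and yet it stays bounded when every observation used by that estimator is replaced.

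\medskip
\noindent{\bf Example 2:} Let $k=1$. If $d(0)=H>0$ and $|d|_1=L$, then $|d(u)|\ge(H-L|u|)_+$, so only these cones need to be considered in \eqref{B}. For a cone, the integral equals $v_pE(H-|e_0|)_+^p/(2L^p)$. Solving for $L$ gives
\[
B(t)=\sup_{H>0}\Big\{H-\Big(\frac{t^\star}t\,E(H-|e_0|)_+^p\Big)^{1/p}\Big\}.
\]
For $p=1$ and $0<t<t^\star$, the supremum is attained when $P(|e_0|\le H)=t/t^\star$, and it equals $E(|e_0|\mid|e_0|\le H)$. The optimal maximum bias is then itself a trimmed mean: it is the mean of the lowest fraction $t/t^\star$ of the absolute errors.

\section{Concluding Remarks}\label{con}

\noindent{\bf The role of symmetry:} Suppose that \eqref{acc} is required for all continuous errors with conditional mean zero. In the proof of Theorem \ref{T2}(i) we may then take $\xi=1/\delta$ with probability $\delta$ and $\xi=0$ otherwise, for any $\delta\in(0,1)$. The last bound in \eqref{alt} becomes $s(P)+\|d\|_\infty/\sqrt\delta$, and only a fraction $\delta$ of the responses under the bump is changed. Hence $\epsilon_n^\star=o_P(h^p)$.

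\medskip
\noindent{\bf Computation and finite samples:} The estimator \eqref{def} serves to show that the bounds are exact. The sets $\cC_\kappa$ are not convex, and we give no efficient algorithm. The choices of $R$ and $q$ suit the proofs and are not recommendations for moderate samples.

\medskip
\noindent{\bf What can be achieved:} No estimator with a finite bias constant at a shrinking bandwidth has a positive asymptotic breakdown point, whatever form of trimming it uses. On the scale of the local sample size, however, the combination sought by \citet{DJR} is possible. Under (A1)--(A3), full efficiency, the largest breakdown point and the least maximum bias are attained together.

\section{Appendix: Proofs}

Conditions (A1) and (A2) are in force, and $\lambda$ denotes Lebesgue measure. Note that $R\to\infty$ and that $R^j\sqrt\rho\to0$ for every $j$. In particular, $W$ shrinks to $x_0$.

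\medskip
\noindent{\bf Fact A:} {\it For $k=2$, the estimator \eqref{nw} has bias constant $\frac12\int|u|^2K(u)\,du$ on $\cP_1$. For every $k\ge1$ and $\beta>0$, some local polynomial estimator of degree $k-1$ has bias constant $\beta$ on $\cP_1$. At every fixed $P\in\cP_1$, these estimators have error $O_P(\rho)$.}

\begin{proof}
This is the standard calculation; see \citet{FG}. Put $U_i=(X_i-x_0)/h$, and write the estimator as $\sum_i\ell_iY_i$. The weights $\ell_i$ depend only on the covariates, and $\sum\ell_i^2=O_P(1/N)$. Hence $\sum\ell_ie_i=s(P)\,O_P(N^{-1/2})$ uniformly over $\cP_1$. The remainder of the Taylor expansion of $g$ of degree $k-1$ at $x_0$ contributes at most $h^k|g|_k\sum|\ell_i||U_i|^k/k!$.

Consider a local polynomial estimator whose kernel is a bounded, compactly supported density. With high probability its weights reproduce the Taylor polynomial. By the law of large numbers, $\sum|\ell_i||U_i|^k\to\int|K^*(u)||u|^kdu>0$ in probability, where $K^*$ is the equivalent kernel. Dilating the kernel gives this limit any positive value.

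For \eqref{nw}, we have $\sum\ell_i=1$ with high probability, while $\sum\ell_i|U_i|^2\to\int|u|^2K(u)\,du$ and $\sum\ell_iU_i\to0$ in probability. The remaining term is $h\nabla g(x_0)\cdot\sum\ell_iU_i$. It is negligible in \eqref{acc}, since Taylor's formula at $x_0\pm h\theta$ gives $h|\nabla g(x_0)|\le s(P)+h^2|g|_2/2$. At a fixed $P$, all these terms are $O_P(h+N^{-1/2})$.
\end{proof}

\begin{lemma}\label{L1}
Let $w_j\in\cG$ with $\sup_j|w_j|_k<\infty$. Along a subsequence, one of the following holds.
\begin{itemize}
\item[(a)] The $w_j$ and their derivatives of order less than $k$ converge locally uniformly. The limit $w$ is in $\cG$, and $|w|_k\le\liminf|w_j|_k$.
\item[(b)] $|w_j|\to\infty$ locally uniformly outside a closed null set.
\end{itemize}
\end{lemma}

\begin{proof}
Let $J_j$ be the largest absolute value at the origin of a partial derivative of $w_j$ of order $0,\ldots,k-1$. If $J_j$ has a bounded subsequence, the Arzel\`a--Ascoli theorem gives (a). Otherwise, apply the same argument to $w_j/J_j$. The limit has seminorm zero and a non-zero derivative of some order $0,\ldots,k-1$ at the origin. It is therefore a non-zero polynomial, and (b) holds outside its zero set.
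\end{proof}

The next fact is an auxiliary bound, which we prove to keep the argument self-contained. See \citet{MV} for a general study of derivatives of radial functions.

\medskip
\noindent{\bf Fact B:} {\it Let $\psi\in C^{k-1}(\R)$ be even and compactly supported, and let $\psi^{(k-1)}$ be $1$-Lipschitz. Then $d(u)=\psi(|u|)$ belongs to $\cG$, and $|d|_k\le1$.}

\begin{proof}
By convolution with an even mollifier and Lemma \ref{L1}, we may assume that $\psi$ is smooth. A smooth even function has the form $\psi(x)=F(x^2)$ with $F$ smooth \citep{Whitney}. Along a line at distance $\sqrt z$ from the origin, $d$ is given by $\Psi(x,z)=F(x^2+z)$. Since $2x\,\partial_z\Psi=\partial_x\Psi$, we have $2\partial_z\Psi(x,z)=\int_0^1(\partial_x^2\Psi)(yx,z)\,dy$. Thus $V=\partial_x^k\Psi$ satisfies
\[
2\partial_zV(x,z)=\int_0^1y^k(\partial_x^2V)(yx,z)\,dy .
\]
We claim that $\partial_zV(x,z)\le0$ if $x$ maximizes $V(\cdot,z)$. For $x=0$, the right side is $\partial_x^2V(0,z)/(k+1)\le0$. For $x\ne0$, put $G(y)=V(yx,z)-V(x,z)$, so that $G\le0$ and $G(1)=G'(1)=0$. The right side is $x^{-2}\int_0^1y^kG''(y)\,dy$. Integration by parts shows that this integral equals $G(0)$ if $k=1$, and $k(k-1)\int_0^1y^{k-2}G(y)\,dy$ if $k\ge2$. The claim follows.

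Since $V$ has compact support in $\R\times[0,\infty)$, the function $V-\delta z$ attains its maximum there for each $\delta>0$. At a maximizer with $z>0$ we would have $\partial_zV=\delta$, contrary to the claim. Hence $V-\delta z\le\max\psi^{(k)}\le1$. Let $\delta\to0$, and repeat the argument for $-\psi$.
\end{proof}

\begin{lemma}\label{L2}
If $w\in\cG$ and $\lambda\{w\ne0\}\le v_pr^p$, then $|w(0)|\le c_kr^k|w|_k$. Conversely, for every $r>0$ there is $d\in\cG$ that vanishes for $|u|\ge r$ and has $d(0)=c_k$ and $|d|_k\le r^{-k}$.
\end{lemma}

\begin{proof}
We use the perfect B-spline of Louboutin and Schoenberg \citep[see][]{Schoenberg},
\[
M(x)=\frac1{k!}\Big\{(x+1)^k+2\sum_{j=1}^k(-1)^j\Big(x+\cos\frac{j\pi}{k+1}\Big)_+^k\Big\},\qquad|x|\le1,
\]
extended by zero. It is a positive multiple of the B-spline of degree $k$ with knots $\cos(j\pi/(k+1))$, $0\le j\le k+1$. It is even, of class $C^{k-1}$ on $\R$ and positive on $(-1,1)$. Like every B-spline, it is unimodal \citep{CS}, so its maximum is $M(0)=c_k$. On the $k+1$ intervals between the knots, $M^{(k)}$ is alternately $1$ and $-1$. By Fact B, $d(u)=M(|u|/r)$ proves the converse assertion.

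We next recall the extremal property of $M$. Suppose that $\psi^{(k-1)}$ is $1$-Lipschitz on $[-1,1]$ and that $\psi^{(j)}(\pm1)=0$ for $0\le j<k$. Then $|\psi|\le M$. Otherwise $M-c\psi$ has a zero in $(-1,1)$ for some $c$ with $|c|<1$. By Rolle's theorem and the boundary conditions, its derivative of order $k-1$ has at least $k+2$ zeros in $[-1,1]$. This is impossible, because that derivative is strictly monotone on each of the $k+1$ intervals.

Now let $w(0)\ne0$. For a unit vector $\theta$, put $I(\theta)=\int_0^\infty\mathbf 1\{w(x\theta)\ne0\}\,px^{p-1}dx$. The average of $I$ over the sphere is at most $r^p$, so $I(\theta)+I(-\theta)\le2r^p$ for some $\theta$. Let $r_\pm$ be the smallest positive accumulation point of the zeros of $x\mapsto w(\pm x\theta)$, with $r_\pm=\infty$ if there is none. There are only countably many zeros in $[0,r_\pm)$, so $r_\pm^p\le I(\pm\theta)$. Thus $r_\pm$ are finite, and $r_++r_-\le2r$ by convexity. By Rolle's theorem, the derivatives of $x\mapsto w(x\theta)$ of order $0,\ldots,k-1$ vanish at $r_+$ and $-r_-$. The extremal property, rescaled to $[-r_-,r_+]$, gives
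\[
|w(0)|\le c_k\Big(\frac{r_++r_-}2\Big)^k|w|_k\le c_kr^k|w|_k.\qedhere
\]
\end{proof}

Put $\nu=NR^{-p}$, which is approximately the expected number of covariates in a cube. Note that $q=o(\nu)$.

\begin{lemma}\label{L3}
Let $\mu_Q(z)=E\{\sgn(e-z)\mid X\in Q\}$, and let $E_n$ be the event that
\[
\Big|\sum_{i:X_i\in Q}\sgn(e_i-z)-\nu\mu_Q(z)\Big|\le\frac q2\qquad\text{for all cubes }Q\text{ and all }z\in\R.
\]
Then $P(E_n)\to1$ uniformly over $\cP_1$. If $P\in\cP_\kappa$, then $g\in\cC_\kappa$ on $E_n$.
\end{lemma}

\begin{proof}
Let $n_Q$ be the number of covariates in $Q$. By (A1), $En_Q=\nu+O(\nu Rh)=\nu+o(q)$ uniformly in $Q$. Since $nh^p\ge\rho^{-2}$, we have $\nu/q^2=O(\rho)$. Chebyshev's inequality gives $P(|n_Q-\nu|>q/4)=O(\rho)$.

Given the set of indices with $X_i\in Q$, the corresponding errors are independent, with the law of $e$ given $X\in Q$. The Dvoretzky--Kiefer--Wolfowitz inequality \citep{Massart} states that the empirical distribution function of $l$ independent, identically distributed variables differs from the true one by more than $x$ somewhere with probability at most $2e^{-2lx^2}$. Hence the conditional probability that $|\sum_{X_i\in Q}\sgn(e_i-z)-n_Q\mu_Q(z)|>q/4$ for some $z$ is at most $2\exp\{-q^2/(32n_Q)\}$. This is $O(\rho)$ when $n_Q\le2\nu$. Summing over the cubes gives $P(E_n^c)=O(R^{2p}\rho)\to0$, uniformly over $\cP_1$.

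The last assertion holds because $\mu_Q(0)=0$ in both models and $\mu_Q$ does not depend on $Q$ in $\cP_2$.
\end{proof}

The next lemma is the main step in the attainment of both bounds.

\begin{lemma}\label{L4}
Fix $P\in\cP_\kappa$, and let $m_n/N\to t\in(0,\kappa t^\star)$. Let $\Gamma_n$ be the supremum of
\[
|\varphi(x_0)-g(x_0)|-\beta h^k|\varphi|_k
\]
over all samples $\cX$ for which $E_n$ holds, all $\cX'$ differing from $\cX$ in at most $m_n$ pairs, and all $\varphi$ in the set $\cC_\kappa$ computed from $\cX'$. Then $\limsup\Gamma_n<\infty$. Under (A3), $\limsup\Gamma_n\le\kappa B(t/\kappa)$.
\end{lemma}

\begin{proof}
The numbers $\Gamma_n$ are not random. Since $B\ge0$, we may assume that $a=\limsup\Gamma_n\in(0,\infty]$. Along a subsequence, choose $\cX_n$, $\cX_n'$ and $\varphi_n$ for which the displayed quantity tends to $a$. We pass to further subsequences without comment. Assume that $\varphi_n(x_0)>g(x_0)$; the other case follows by reversing all signs.

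\smallskip
\emph{Step 1: normalization.} Put $d_n(u)=(\varphi_n-g)(x_0+hu)$ and $H_n=d_n(0)$. Since $|d_n|_k\le h^k|\varphi_n|_k+o(1)$,
\begin{equation}\label{val}
\liminf\,(H_n-\beta|d_n|_k)\ge a .
\end{equation}
We may thus assume that $H_n\to H\in[a,\infty]$. The functions $w_n=d_n/H_n$ satisfy $w_n(0)=1$ and, for large $n$, $|w_n|_k\le1/\beta$. If $H<\infty$, then $a<\infty$. It therefore suffices to show that $H=\infty$ is impossible, and that $a\le\kappa B(t/\kappa)$ when $H<\infty$ and (A3) holds. In these two cases, respectively, put
\[
\omega(z)=\tfrac12\mathbf 1\{z\ne0\}\qquad\text{and}\qquad\omega(z)=\tau(Hz).
\]
In both cases $\omega$ is even, and it is positive, non-decreasing and continuous on $(0,\infty)$.

For $z\ge0$, let $\tau_n(z)=\inf_{x\in W}P(0<e\le z\mid X=x)$. This function is non-decreasing, and $\tau_n(z)\ge\frac12-s(P)^2/(2z^2)$ by Chebyshev's inequality. Under (A3), it converges pointwise to the continuous function $\tau$. Hence, in both cases,
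\begin{equation}\label{om}
\liminf\tau_n(H_nz_n)\ge\omega(z)\qquad\text{whenever }0\le z_n\to z\in[0,\infty],
\end{equation}
where $\omega(\infty)=1/2$.

\smallskip
\emph{Step 2: the cost in each cube.} For $u\in[-R,R)^p$, let $Q(u)$ be the cube containing $x_0+hu$, and put
\[
\gamma_n(u)=\frac1{2\nu}\sum_{i\text{ replaced}}\big(\mathbf 1\{X_i\in Q(u)\}+\mathbf 1\{X_i'\in Q(u)\}\big).
\]
Let $\gamma_n=0$ elsewhere. Each rescaled cube has volume $R^{-p}$, so $\int\gamma_n\le m_n/N$. By Fatou's lemma,
\begin{equation}\label{budget}
\int\liminf\gamma_n(u)\,du\le t .
\end{equation}
Let $S_Q'$ denote the sign sums computed from $\cX_n'$. For any function, $S'_{Q(u)}$ and $S_{Q(u)}$ differ by at most $2\nu\gamma_n(u)$. By symmetry and continuity of the errors, $-\mu_Q(z)=\mu_Q(-z)\ge2\tau_n(z)$ for $z\ge0$. Using $E_n$ and the monotonicity of the sign function, we obtain the following for $y\in\R$ and $z\ge0$. If $\pm(\varphi_n-g+y)\ge z$ on $Q(u)$, then
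\begin{equation}\label{key}
\mp S'_{Q(u)}(\varphi_n+y)\ge2\nu\{\tau_n(z)-\gamma_n(u)\}-q/2 .
\end{equation}

Take $y=0$ and $z=\inf_{Q(u)}|\varphi_n-g|$. If $z>0$, then $\varphi_n-g$ has constant sign on the cube. Since $\varphi_n\in\cC_1$, \eqref{key} gives
\[
\gamma_n(u)\ge\tau_n\Big(\inf_{Q(u)}|\varphi_n-g|\Big)-\frac q\nu ,
\]
and this is trivial if $z=0$. Now apply Lemma \ref{L1} to $w_n$, and recall that the rescaled cubes have side $1/R\to0$. In case (b), \eqref{om} gives $\liminf\gamma_n\ge1/2$ almost everywhere on $\R^p$, contrary to \eqref{budget}. So case (a) holds. The limit $w$ has $w(0)=1$ and $|w|_k\le1/\beta$, and
\begin{equation}\label{one}
\liminf\gamma_n(u)\ge\omega(w(u))\qquad\text{for every }u .
\end{equation}

\smallskip
\emph{Step 3: a larger cost when $\kappa=2$.} Fix $u$ with $w(u)>0$, and let $0<\delta<w(u)/4$. By \eqref{budget} and \eqref{one}, the set $\{|w|\ge\delta\}$ has finite measure. So there is a compact set $D\subset\{|w|<\delta\}$ with $\lambda(D)>(t+1)/\delta$. For large $n$, we have $D\subset[-R,R)^p$ and $\int\gamma_n\le t+1$, so some $u_n\in D$ has $\gamma_n(u_n)\le\delta$.

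Put $y=-H_nw(u)/2$ and $z=H_n(w(u)/2-2\delta)$. By locally uniform convergence, for large $n$ we have $\varphi_n-g+y\ge z$ on $Q(u)$ and $\varphi_n-g+y\le-z$ on $Q(u_n)$. Since $\varphi_n\in\cC_2$, two applications of \eqref{key} give
\[
q\ge S'_{Q(u_n)}(\varphi_n+y)-S'_{Q(u)}(\varphi_n+y)\ge2\nu\{2\tau_n(z)-\gamma_n(u)-\delta\}-q .
\]
Let $n\to\infty$, use \eqref{om}, and then let $\delta\to0$. This gives $\liminf\gamma_n(u)\ge2\omega(w(u)/2)$. The case $w(u)<0$ is symmetric, and the case $w(u)=0$ is trivial.

\smallskip
\emph{Step 4: conclusion.} For both values of $\kappa$, \eqref{budget} now yields
\[
\kappa\int\omega(w(u)/\kappa)\,du\le t .
\]
If $H=\infty$, this says that $\lambda\{w\ne0\}\le2t/\kappa=v_pr^p$ for some $r<(\beta/c_k)^{1/k}$. Lemma \ref{L2} gives $1=w(0)\le c_kr^k/\beta<1$, a contradiction. If $H<\infty$ and (A3) holds, then $d=Hw/\kappa$ satisfies $\int\tau(d)\le t/\kappa$. By \eqref{val} and Lemma \ref{L1}(a),
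\[
a\le H-\beta H|w|_k=\kappa\{d(0)-\beta|d|_k\}\le\kappa B(t/\kappa).\qedhere
\]
\end{proof}

\begin{lemma}\label{L5}
Assume (A3), and let $0<t<t^\star$. Then $0<B(t)<\infty$. Moreover, the supremum in \eqref{B} may be restricted to compactly supported $d$ with $\int\tau(d)<t$.
\end{lemma}

\begin{proof}
A small multiple of the function $d$ in Lemma \ref{L2}, with $r^k>\beta/c_k$, shows that $B(t)>0$.

Suppose that $\int\tau(d_j)\le t$ and $d_j(0)-\beta|d_j|_k\to\infty$. Apply Lemma \ref{L1} to $w_j=d_j/d_j(0)$. Fatou's lemma excludes case (b). In case (a), the limit has $w(0)=1$ and $|w|_k\le1/\beta$, and Fatou's lemma gives $\lambda\{w\ne0\}\le2t<2t^\star$. This contradicts Lemma \ref{L2}, so $B(t)<\infty$.

Finally, let $d\in\cG$ with $\int\tau(d)\le t$. Its derivatives of order $0,\ldots,k-1$ are bounded. Otherwise some sequence of translates of $d$ would fall under case (b) of Lemma \ref{L1}, which Fatou's lemma again excludes. Take a smooth, compactly supported $\chi$ with $0\le\chi\le1$ and $\chi(0)=1$, and put $d_L(u)=\chi(u/L)d(u)$. Then $d_L(0)=d(0)$ and $|d_L|\le|d|$. By the Leibniz rule, $|d_L|_k\le|d|_k+O(1/L)$. For $c>1$, the function $u\mapsto d_L(cu)$ has compact support, and its integral in \eqref{B} is at most $c^{-p}t<t$. Let $c\downarrow1$ and $L\to\infty$.
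\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{T1}]
(i) On $E_n$ we have $g\in\cC_\kappa$, so
\[
A^+\ge g(x_0)-\beta h^k|g|_k,\qquad A^-\le g(x_0)+\beta h^k|g|_k .
\]
If $\hat g_n>A^+$, then $\gt=A^+$ lies between $g(x_0)-\beta h^k|g|_k$ and $\hat g_n$, and the inequality follows. The case $\hat g_n<A^-$ is symmetric. Otherwise $\gt=\hat g_n$. Lemma \ref{L3} completes the argument.

(ii) On $W$ we have $g(x)-g(x_0)=O(Rh)=o(\sqrt\rho)$, and the conditional error densities are uniformly bounded. Hence $P(Y\le g(x_0)+\sqrt\rho\mid X\in W)=\frac12+O(\sqrt\rho)$. The corresponding sample proportion differs from this by $O_P(\rho)$. As $R\sqrt\rho\to0$, the proportion is below $1-\alpha_n$ with high probability, and then $Z^+>g(x_0)+\sqrt\rho$. Similarly, $Z^-<g(x_0)-\sqrt\rho$ with high probability. Since $\hat g_n-g(x_0)=O_P(\rho)$, we get $\hat g_n\in[Z^-,Z^+]\subset[A^-,A^+]$ with high probability.
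\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{T3}]
(i) By Lemma \ref{L5}, there is a compactly supported $d\in\cG$ with
\[
\kappa\int\tau(d)<t,\qquad \kappa\{d(0)-\beta|d|_k\}>\kappa B(t/\kappa)-\eta .
\]
Given $X=x$, the law $P_{\kappa d}$ shifts the response by $2d_h(x)$ with probability $\kappa/2$, and leaves it unchanged otherwise. If $e$ has a symmetric unimodal density, the total variation distance between the laws of $e$ and $e+2z$ is $P(|e|\le|z|)$. By dominated convergence, the total variation distance between $P$ and $P_{\kappa d}$ is therefore
\[
\frac\kappa2\int P\big(|\sigma(x)\varepsilon|\le|d_h(x)|\big)f_X(x)\,dx=\Big\{\kappa\int\tau(d)+o(1)\Big\}\frac Nn .
\]
Couple each pair of $\cX$ maximally, and independently of the others, with a pair from $P_{\kappa d}$ having the same covariate. The resulting sample $\cX'$ differs from $\cX$ in a binomial number of responses, which is at most $m_n$ with high probability. By \eqref{acc} and \eqref{alt},
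\[
T_n(\cX')\ge g(x_0)+\kappa\{d(0)-\beta|d|_k\}-o_P(1),\qquad T_n(\cX)=g(x_0)+o_P(1).
\]
Subtracting, and integrating out the auxiliary randomness, proves (i).

(ii) By Theorem \ref{T1}(i), $\gt$ has bias constant $\beta$. Hence $\gt(\cX)\to g(x_0)$ in probability, and (i) gives the lower bound.

For the upper bound, fix $\delta>0$. Among the observations of $\cX$ in $W$, the proportions with response at most $g(x_0)\pm\delta$ converge in probability to $\frac12\pm\tau(\delta)$. Since $m_n/n_W\to0$ in probability, the same holds uniformly over all replacements of $m_n$ pairs. As $\alpha_n\to1/2$ and $\tau(\delta)>0$, with high probability $|Z^\pm-g(x_0)|\le\delta$ for all these samples. If $E_n$ also holds, then for every such sample $\cX'$,
\[
|\gt(\cX')-g(x_0)|\le\max\{\delta,\Gamma_n\}.
\]
Since $\delta$ is arbitrary, Lemmas \ref{L3} and \ref{L4} complete the proof.
\end{proof}

\end{document}
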